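# A Decidability Trichotomy for Dynamic Pushdown Networks under Lock-Chain Disciplines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic pushdown networks with locks (L-DPNs) model recursive threads that create new threads and share a finite set of non-reentrant locks. Their verification is undecidable in general, so algorithms assume a discipline such as nested locking, bounded lock chains or contextual locking. We classify all *lock-chain disciplines*. These constrain, for each lock chain separately, how the chain interleaves with calls and returns, and they are closed under inlining a call and under fusing two overlapping critical sections. Three obstructions govern the classification: call ladders, return ladders and valleys. We show that control-state reachability is decidable exactly when the discipline has at most one of the three. Single-indexed LTL model-checking is decidable exactly when it has no ladders. Between the two borders, reachability is decidable but not primitive recursive. Each of the two clauses that define contextual locking, taken alone, lies in this intermediate class.

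## 1 Introduction

Multi-threaded programs combine recursion, thread creation and locks. Dynamic Pushdown Networks [3] capture the first two features, and L-DPNs [13] add a finite set of locks. Reachability is undecidable already for two recursive threads that share locks [11]. It becomes decidable if locks are nested [11,13], if lock chains have bounded length (for two threads) [9], or if locking is contextual [1,12].

Song and Touili [21] studied single-indexed LTL properties of L-DPNs with nested locks, and left bounded lock chains and contextual locking as future work. Behind this list of special cases lies a general question: *which locking disciplines can be verified at all?*

In this work, we answer the question for *lock-chain disciplines*. A lock chain is a sequence of critical sections, each overlapping the next, as in hand-over-hand locking. A lock-chain discipline specifies how one chain may interleave with the calls and returns of its thread. It must be closed under inlining a call and under fusing two consecutive sections of a chain. The three disciplines above are of this kind. We identify three obstructions:

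- *call ladders*: chains that hand over a lock at each of arbitrarily many nested calls;
- *return ladders*: the same with nested returns;
- *valleys*: single sections during which the stack shrinks arbitrarily far and then grows arbitrarily far.

Our main result, Theorem 5, is the following classification for L-DPNs that obey a fixed lock-chain discipline.

| Obstructions of the discipline | Reachability | Single-indexed LTL |
|---|---|---|
| none, or valleys only | decidable | decidable |
| call ladders only, or return ladders only | decidable, not primitive recursive | undecidable |
| two or three | undecidable | undecidable |

The first row contains bounded lock chains, contextual locking and their union, so it covers both cases left open in [21]. The second row shows that safety and liveness have different borders. Contextual locking has two clauses: a procedure releases the locks it acquires, and it releases no lock of its callers. Either clause alone makes reachability decidable, and neither alone makes LTL model-checking decidable. The third row shows that decidable disciplines cannot be mixed freely. Recursive hand-over-hand locking and nested locking each have decidable reachability, but their union does not.

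The main difficulty is that long chains let threads exchange unboundedly many messages, so the finite acquisition structures of [13,21] do not apply. We use instead that a thread never hinders the others by skipping a stretch of its run in which it only takes and returns additional locks. The resulting order on runs has infinite antichains. We show that, in the decidable cases, hiding suitable completed calls places the relevant runs in a well-quasi-ordered set.

For the lower bounds, a return ladder implements a counter that can only lose, and a call ladder implements one that can only gain. A valley turns either kind of counter into the other. The two kinds together give an exact counter.

We do not treat dynamic lock creation or joins, and we give no complexity upper bounds.

**Outline.** Section 2 defines the model and the disciplines. Section 3 studies the structure of local runs. Section 4 derives the decision procedures. Section 5 proves the lower bounds and the classification. Section 6 discusses related work.

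## 2 Preliminaries

### 2.1 Dynamic Pushdown Networks with Locks

**Definition 1.** An *L-DPN* $\mathcal M$ consists of the following finite data:

- a set $\mathbb L$ of locks and a stack alphabet $\Gamma$;
- a set $P=P_1\uplus\dots\uplus P_n$ of states, with a start state $p_0$ and a *lock set* $L(p)\subseteq\mathbb L$ for each $p\in P$;
- a set $\Delta$ of rules $(p,op,p')$, where $p,p'$ lie in the same $P_i$ and $op$ is one of $\tau$, $\mathit{push}\,\gamma$, $\mathit{pop}\,\gamma$, $\mathit{acq}\,l$, $\mathit{rel}\,l$, $\mathit{spawn}\,q$.

A rule $\mathit{acq}\,l$ adds a lock $l\notin L(p)$ to the lock set, a rule $\mathit{rel}\,l$ removes a lock $l\in L(p)$, and other rules preserve the lock set. The *initial states* are $p_0$ and the spawned states $q$. Their lock sets are empty.

The rules of [21] take this form once they are split into single operations and the held locks and the top stack symbol are kept in the state.

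A *local configuration* is a pair $(p,\omega)\in P\times\Gamma^*$, with the top of the stack on the left. A *global configuration* is a finite multiset of local configurations, called threads, whose lock sets are pairwise disjoint. In a *step*, one thread applies a rule, provided that the result is again a global configuration. The operation $\mathit{spawn}\,q$ adds a thread $(q,\varepsilon)$. A *global run* is a finite or infinite sequence of steps from $\{(p_0,\varepsilon)\}$.

A *path* is a sequence of rules in which the target of each rule is the source of the next. There is an empty path at each state. The *points* of a path are its ends and the positions between its letters. Each point has a lock set.

Pushes are *calls* and pops are *returns*. They are matched like brackets, and "unmatched" always refers to the path under discussion. A matched pair never encloses an unmatched call or return. A path is *valid* if matched letters carry the same stack symbol. A finite path is *well matched* if it has no unmatched call or return, and its *depth* is then the maximal nesting of its pairs. A *frame* is a factor from a call to its matching return.

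A *local run* is a valid path from an initial state with no unmatched return. Local runs thus describe a thread in isolation.

### 2.2 Reachability and Single-indexed LTL Model-Checking

The *reachability problem* asks, given $\mathcal M$ and states $q_1,\dots,q_m$, whether some global run reaches a configuration with $m$ distinct threads in these states.

A *single-indexed LTL formula* is a conjunction $\bigwedge_{i=1}^n f_i$ of LTL formulas. Each atomic proposition denotes a regular set of local configurations. As in [21], the *model-checking problem* asks for a global run in which, for all $i$, every thread with states in $P_i$ performs an infinite local run that satisfies $f_i$. A thread that may stop is modelled by a rule into a state with a $\tau$-loop.

### 2.3 Lock-Chain Disciplines

A *section* of a local run is a factor from an $\mathit{acq}\,l$ to the next $\mathit{rel}\,l$. A *chain* [9] is a sequence of $m\ge1$ sections whose acquisitions $\alpha_i$ and releases $\rho_i$ satisfy

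$$\alpha_i<\alpha_{i+1}<\rho_i<\rho_{i+1}\qquad\text{and}\qquad\rho_i<\alpha_{i+2}$$

whenever the indices exist. Its *span* is the factor from $\alpha_1$ to $\rho_m$. The $2m$ endpoints cut the span into $2m-1$ *gaps*.

The *pattern* of the chain is read off its span. A gap with $a$ unmatched returns and $b$ unmatched calls is written ${\downarrow}^a{\uparrow}^b$. Each of $\alpha_2,\dots,\alpha_m$ is written $\langle$, and each of $\rho_1,\dots,\rho_{m-1}$ is written $\rangle$. Patterns are thus the words of $G(\langle G\rangle G)^*$, where $G={\downarrow}^*{\uparrow}^*$. A factor $\langle g\rangle$ with $g\in G$ is a *hand-over*, and $\bullet$ abbreviates $\langle\,\rangle$. The arrows of a pattern are matched like brackets, ignoring $\langle$ and $\rangle$.

**Definition 2.** A *lock-chain discipline*, or simply a *discipline*, is a set $\mathcal D$ of patterns closed under two operations:

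- *inlining*: erase a matched pair of arrows, or one unmatched arrow;
- *fusion*: erase the two brackets of a hand-over, and then repeatedly cancel factors ${\uparrow}{\downarrow}$.

An L-DPN *obeys* $\mathcal D$ if every chain of every local run has its pattern in $\mathcal D$.

In our decision problems, $\mathcal D$ is fixed and the input is promised to obey it.

**Definition 3.** A discipline *has call ladders* if it contains $({\uparrow}\bullet)^c$ for all $c$. It *has return ladders* if it contains $({\downarrow}\bullet)^c$ for all $c$. It *has valleys* if it contains ${\downarrow}^c{\uparrow}^c$ for all $c$. These are the three *obstructions*.

By closure, the three conditions say that $\mathcal D$ includes $\{{\uparrow},\bullet\}^*$, $\{{\downarrow},\bullet\}^*$ and ${\downarrow}^*{\uparrow}^*$, respectively.

### 2.4 A Motivating Example

Consider two recursive versions of lock coupling, with locks numbered modulo 3.

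```
down(i):  // entered with lock i held
    if (*) { acq(i+1); rel(i); down(i+1) } else rel(i)

up(i):    // returns with lock i held
    if (*) { up(i+1); acq(i); rel(i+1) } else acq(i)
```

The code `acq(0); down(0)` produces the patterns $({\uparrow}\bullet)^c{\uparrow}$. It obeys the discipline $\mathcal D_{\rm down}$, in which no section contains an unmatched return. The code `up(0); rel(0)` produces the patterns $({\downarrow}\bullet)^c{\downarrow}$. It obeys the discipline $\mathcal D_{\rm up}$, in which no section contains an unmatched call. Each of these disciplines has exactly one obstruction.

Contextual locking corresponds to $\mathcal D_{\rm down}\cap\mathcal D_{\rm up}$, which has no obstruction. Nested locking allows the patterns without hand-overs, and bounded lock chains allow those with a bounded number of hand-overs. These two have valleys only. A valley arises, for example, when one recursive procedure takes a lock at its deepest call and a later one releases it at its deepest call. Any union of disciplines is a discipline.

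### 2.5 Known Results

A quasi-order is a *wqo* if every infinite sequence has an element that is below a later one. Finite unions and finite products of wqos are wqos. So are the finite sequences over a wqo, under embedding [8].

For a pushdown system, the configurations reachable from a given configuration form an effectively regular set, and so do those from which it is reachable [2]. Petri net reachability is decidable [16].

A *counter machine* has increments, decrements and zero tests, and starts with all counters at zero. It is *lossy* if counters may decrease arbitrarily before each instruction, and *gainy* if they may increase. *Recurrence* asks for a run that visits a given set of control states infinitely often.

**Theorem 1.** *Control-state reachability is undecidable for counter machines [18]. It is not primitive recursive for lossy machines [20] or for gainy machines [5, Thm. 2.9]. Recurrence is undecidable for lossy machines [17] and for gainy machines [5, Thm. 2.9].*

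The result of [17] concerns the existence of an input with an infinite run. That problem reduces to recurrence by guessing the input first.

## 3 The Structure of Local Runs

Throughout this section, $\mathcal M$ obeys $\mathcal D$, and *factor* means a finite factor of a local run. Some rules may be marked as *accepting*. We fix $c\ge1$ such that, for each obstruction that $\mathcal D$ lacks, the corresponding pattern of Definition 3 is not in $\mathcal D$. We put $\kappa=3c+4$.

### 3.1 Skeletons

The *type* of a finite path $w$ is $(p,K(w),b,p')$. Here $p$ and $p'$ are its source and target, $K(w)$ is the set of locks held throughout $w$, and the bit $b$ says whether $w$ contains an accepting rule.

Let $\Sigma$ be the finite alphabet consisting of $\Delta$ and of all tuples $(p,K,b,p')$ with $K\subseteq L(p)\cap L(p')$ and $b\in\{0,1\}$. Such a tuple is a letter from $p$ to $p'$ that is neither a call nor a return. Types extend to paths over $\Sigma$, by intersecting the sets $K$ and taking the disjunction of the bits.

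A *skeleton* of a path over $\Delta$ is obtained by replacing some disjoint well-matched factors, called *holes*, by their types. It has the same type as the path.

An *$L$-loop* is a finite path $x$ over $\Sigma$ with $K(x)=L$ whose two ends have lock set $L$. Its source and target states may differ. For a path $u=a_1\cdots a_h$ whose points have lock sets $L_0,\dots,L_h$, we write

$$u\preceq v\quad\text{if}\quad v=x_0a_1x_1\cdots a_hx_h\ \text{ where each }x_i\text{ is an }L_i\text{-loop}.$$

This is a quasi-order compatible with concatenation. The paths above a given $u$ form an effectively regular set.

Let $s$ be a skeleton of a valid path $v$, and let $s'\preceq s$ be valid. The *expansion* of $s'$ is obtained by putting back the holes of $v$ at the letters of $s$ that $s'$ keeps. It is a valid path $v'\preceq v$ with skeleton $s'$.

Let $R_0$ be the set of paths over $\Sigma$ of length at most one. Let $R_{r+1}$ be the set of paths that are a product of two paths of $R_r$, or a product of any number of $L$-loops of $R_r$ for a single $L$. The paths of $R_r$ have *rank* $r$. These sets increase with $r$ and are effectively regular. A product of $t$ paths of rank $r$ has rank $r+t$.

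**Lemma 1.** *The relation $\preceq$ is a wqo on each $R_r$.*

*Proof.* The set $R_0$ is finite. Assume the claim for $R_r$. Products of two paths are compared componentwise. Products of $L$-loops are compared by Higman's lemma, since the factors that an embedding skips are $L$-loops placed at points with lock set $L$. Hence $R_{r+1}$ is a finite union of wqos. ∎

**Lemma 2.** *Consider a sequence of steps from some global configuration. Erase disjoint loops from the path of each thread, so that what remains is a path with the same source that is executable from the thread's starting stack. The stacks of the starting configuration may be changed for this purpose. Remove the threads whose creation was erased, together with their descendants. Then the remaining steps can be executed in their original order.*

*Proof.* While an erased $L$-loop would have run, the thread holds $L$, whereas originally it held a superset of $L$. So lock sets remain pairwise disjoint at all times. ∎

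### 3.2 Chains and Pieces

Fix $K\subseteq\mathbb L$, and consider factors throughout which $K$ is held. A point is *quiet* if its lock set is exactly $K$. A factor is *busy* if none of its inner points is quiet. A *piece* is a nonempty factor $x$ that is a single letter or satisfies $K(x)\supsetneq K$. Factors of busy factors are busy, and nonempty factors of pieces are pieces.

**Lemma 3.** *Let $v$ be a busy factor.*

1. *If $\mathcal D$ has no call ladders, the unmatched calls of $v$ are covered by at most $\kappa$ pieces of $v$. The same holds for return ladders and unmatched returns.*
2. *If $\mathcal D$ has no valleys and both ends of $v$ are quiet, then $v$ has fewer than $c$ unmatched returns or fewer than $c$ unmatched calls.*

*Proof.* We may assume $|v|\ge2$. Consider the maximal intervals of the local run during which a given lock outside $K$ is held. These intervals cover the inner points of $v$. Choose a minimal covering family $S_1,\dots,S_m$, ordered by acquisition.

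By minimality, no member contains another, and $S_i$ ends before $S_{i+2}$ begins. Consecutive members overlap, since otherwise the point just after the release of $S_i$ would be uncovered. The endpoints are therefore ordered as in a chain. Minimality also implies that all endpoints lie in $v$, except possibly the acquisition of $S_1$ and the release of $S_m$. The latter release need not exist.

(1) Consider the first letter of $v$, its last letter, the part of $v$ strictly inside $S_1$, and the part strictly inside $S_m$. These are at most four pieces. If $m\le2$, they cover $v$. Otherwise the rest of $v$ lies in the span of the chain $S_2,\dots,S_{m-1}$. This span is contained in $v$, and its nonempty gaps are pieces.

A call in the span that is unmatched in $v$ gives an unmatched ${\uparrow}$ in the pattern. Suppose that such calls occur in more than $3c$ gaps. Select $c+1$ of them in gaps whose indices differ by at least three. A whole hand-over then lies between any two consecutive selected calls.

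Inline all other arrows, keep one hand-over between consecutive selected calls, and fuse the remaining hand-overs. This gives $({\uparrow}\bullet)^c{\uparrow}\in\mathcal D$, and hence $({\uparrow}\bullet)^c\in\mathcal D$, a contradiction. So $3c+4$ pieces suffice. The proof for returns is the same.

(2) Both ends are quiet, so $S_1,\dots,S_m$ is a chain whose span is $v$. Fusing all its hand-overs gives ${\downarrow}^a{\uparrow}^b\in\mathcal D$, where $a$ and $b$ count the unmatched returns and calls of $v$. Hence $\min(a,b)<c$. ∎

We will use the following observation.

> (∗) If the unmatched calls and returns of a factor are covered by $t$ pieces, then the factor is a product, in some order, of at most $t$ pieces and at most $t+1$ well-matched factors.

Indeed, make the pieces disjoint and shrink each until it begins and ends with an unmatched letter, dropping those that contain none. No matched pair encloses such a letter, so the remaining factors are well matched.

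### 3.3 Disciplines without Valleys

The next lemma is the key to the intermediate class. A call that is still on the stack may lie inside a critical section, so that the run cannot be cut there. Without valleys, it can be cut at one of the two neighbouring quiet points, and the cut separates only a few matched pairs.

**Lemma 4.** *Suppose that $\mathcal D$ has no valleys. There is an $r$ with the following properties.*

1. *If $\mathcal D$ has no call ladders, every factor without unmatched returns has a skeleton of rank $r$.*
2. *If $\mathcal D$ has no return ladders, every factor without unmatched calls has a skeleton of rank $r$.*

*Proof.* Lemma 3 is symmetric in calls and returns, so the proof of (2) is the mirror image of the proof of (1).

Put $r_{-1}=0$ and $r_j=r_{j-1}+4(\kappa+c+1)$. Let $w$ have no unmatched return, and let $K=K(w)$. We show by induction on $j=|\mathbb L\setminus K|$ that $w$ has a skeleton of rank $r_j$. Every piece without unmatched returns has a skeleton of rank $r_{j-1}$, because it is a single letter or falls under the induction hypothesis.

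Call the unmatched calls of $w$ *pending*. A point is *good* if it is quiet and is enclosed by fewer than $c$ matched pairs of $w$. Cut $w$ at all its inner good points, obtaining $w=w_0\cdots w_t$. All these factors, except possibly the first and last, are $K$-loops.

Fix one $w_i$, and cut it at its inner quiet points into busy factors. We claim that only the first and last of them can contain a pending call. Let $v$ be any other, and suppose that it contains one. Both ends of $v$ are quiet but not good, so each is enclosed by at least $c$ pairs. No pair encloses the pending call. Hence the pairs around the left end have their returns in $v$, and the pairs around the right end have their calls in $v$. This contradicts Lemma 3(2).

By Lemma 3(1), the pending calls in $w_i$ are therefore covered by at most $2\kappa$ pieces. Make these disjoint, and shrink them until each begins and ends with a pending call. Such a piece has no unmatched return, because every return of $w$ is matched and no pair encloses the first letter of the piece. So it has a skeleton of rank $r_{j-1}$.

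Every other unmatched letter of $w_i$ belongs to a pair of $w$ that encloses an end of $w_i$. Each end is good or is an end of $w$, so there are fewer than $2c$ such letters. As in (∗), the factors left between these letters and the pieces are well matched. We turn them into holes.

Thus $w_i$ has a skeleton that is a product of at most $4(\kappa+c)+1$ paths of rank $r_{j-1}$. Multiplying the skeletons of the $K$-loops adds one to the rank, and attaching those of $w_0$ and $w_t$ adds two. The total is at most $r_j$. ∎

### 3.4 Disciplines without Ladders

When both kinds of ladders are absent, the depth of completed calls can be bounded.

A well-matched factor $v$ is *$d$-flat* if some valid well-matched path $v'\preceq v$ has the same type and depth at most $d$. Products of $d$-flat factors are $d$-flat. A factor is *$(r,d)$-tame* if it has a skeleton of rank $r$ whose holes are all $d$-flat.

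**Lemma 5.** *Given $\mathcal M$ and $r$, one can compute $\beta(r)$ such that every well-matched $(r,d)$-tame factor is $(\beta(r)+d)$-flat.*

*Proof.* For each type $\theta$, the valid well-matched paths over $\Sigma$ of type $\theta$ and rank $r$ form an effectively context-free set $W_\theta$. Repeatedly choose an element of $W_\theta$ that is not above any earlier choice. Whether one exists is an emptiness test for a context-free language, and the process stops by Lemma 1. Let $\beta(r)$ be the largest depth of a chosen element, over all $\theta$.

Let $s$ be a skeleton witnessing that a well-matched factor is $(r,d)$-tame. Take a chosen $s'\preceq s$ of the same type and expand it. Then replace each remaining hole by a path that witnesses its $d$-flatness. ∎

**Lemma 6.** *If $\mathcal D$ has no ladders of either kind, one can compute $B$ such that every well-matched factor is $B$-flat.*

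*Proof.* By induction on $j$, we compute $r_j,d_j$ such that every factor $w$ with $|\mathbb L\setminus K(w)|\le j$ is $(r_j,d_j)$-tame. Lemma 5, applied for $j=|\mathbb L|$, then gives $B$.

Let $K=K(w)$. Put $(r,d)=(r_{j-1},d_{j-1})$, or $(r,d)=(0,0)$ if $j=0$. Every piece of $w$ is $(r,d)$-tame.

*Busy well-matched factors.* For such a factor $z$, let $\lambda(z)$ be the least $t$ such that the unmatched calls of every prefix of $z$ are covered by $t$ pieces of $z$. Lemma 3 gives $\lambda(z)\le\kappa$. Put
$$\delta_t=d+t\cdot\beta(r+2\kappa+2).$$
We show by induction on $t$ that $z$ is $\delta_t$-flat whenever $\lambda(z)\le t$.

If $t=0$, then $z$ has no call. Let $t>0$. The factor $z$ is a product of frames $F$ with $\lambda(F)\le t$ and of letters that do not touch the stack. It suffices to treat one such frame.

Write $F=xy$, where $x$ is the longest prefix of $F$ that is a piece. The suffix $y$ has no unmatched call. By Lemma 3 and (∗), it is a product of at most $\kappa$ pieces and at most $\kappa+1$ well-matched factors.

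Let $z'$ be a nonempty one of these well-matched factors. We claim that $\lambda(z')\le t-1$. Take a prefix $z''$ of $z'$, and let $F''$ be the prefix of $F$ that ends at the same point. It is a proper prefix, because the last letter of $F$ is unmatched in $y$. So the unmatched calls of $F''$ include the first letter of $F$, as well as all unmatched calls of $z''$. Cover them by $t$ pieces of $F$. A piece containing the first letter lies inside $x$ and misses $z''$. The other pieces, intersected with $z''$, prove the claim.

Each $z'$ is thus $\delta_{t-1}$-flat, and we make it a hole. Then $F$ is $(r+2\kappa+2,\delta_{t-1})$-tame, and it is $\delta_t$-flat by Lemma 5.

*Arbitrary factors.* By Lemma 3 and (∗), a busy factor of $w$ is a product of at most $2\kappa$ pieces and at most $2\kappa+1$ busy well-matched factors. It is therefore $(r+4\kappa+1,\delta_\kappa)$-tame.

Cutting $w$ at its inner quiet points gives busy factors, all of which are $K$-loops except possibly the first and last. So we can take $r_j=r+4\kappa+4$ and $d_j=\delta_\kappa$. ∎

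Let $\mathcal M_B$ be the stackless L-DPN that simulates $\mathcal M$ while keeping a top part of the stack, of length at most $B$, in its state. A pop must find its symbol in this part. A push either extends the part or resets it to the empty word. Every global run of $\mathcal M_B$ yields one of $\mathcal M$.

Conversely, every local run of $\mathcal M$ is a product of maximal frames and single letters, and the calls among these single letters never return. Replace each maximal frame according to Lemma 6, and let the calls that never return reset the stored part. Lemma 2 then gives the following.

**Corollary 1.** *If $\mathcal D$ has no ladders, every global run of $\mathcal M$ can be turned into one of $\mathcal M_B$. The transformation replaces maximal frames by $\preceq$-smaller paths of the same type, and removes the threads that are no longer created.*

## 4 Model-Checking L-DPNs

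### 4.1 Reachability

We first bound the number of threads that matter at any one time. Given the states $q_1,\dots,q_m$, we equip each thread with a set $T\subseteq\{1,\dots,m\}$ of *tokens*, stored in its state.

- The first thread starts with all tokens.
- A spawn either passes a nonempty subset of the parent's tokens to the child, or is replaced by $\tau$.
- A thread with neither tokens nor locks is *dead*. It has no further rules and is omitted from configurations.
- A configuration is a *target* if it has a thread in state $(q_i,\{i\})$ for each $i$.

A run of the new network yields a run of the old one, in which the additional children never move. Conversely, take a run that reaches $q_1,\dots,q_m$. Route token $i$ along the ancestors of the $i$-th witnessing thread, omit the threads that receive no token, and stop each thread when it dies. This reaches a target. So the two reachability questions are equivalent.

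The new network still obeys $\mathcal D$, and we call it $\mathcal M$ in this subsection. Its reachable configurations have at most $N=m+|\mathbb L|$ threads. Moreover:

> (∗∗) If $v'\preceq v$ are paths over $\Delta$ with the same source and the same target, then $v'$ keeps every spawn of $v$.

This holds because both paths give away the same tokens, and each spawn gives away at least one.

A set of configurations is *recognizable* if the tuples that list its elements, in all orders, form a finite union of products of regular sets of local configurations. Recognizable sets are effectively closed under union, difference and one-step successors, and their inclusion is decidable. An *invariant* is a set that contains the starting configuration, is closed under steps, and contains no target.

**Lemma 7.** *Suppose that $\mathcal D$ has no valleys and lacks at least one kind of ladder. If no target is reachable, then there is a recognizable invariant.*

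*Proof.* Let $r$ be given by Lemma 4. In each case below, we fix $t\le N$ and states $p_i,p_i'$ for $1\le i\le t$, and finally take a union over these finitely many choices.

*No call ladders.* We show that the reachable set is recognizable. Let $V_i$ be the set of valid paths over $\Sigma$ from $p_i$ to $p'_i$ that have rank $r$ and no unmatched return. Put $V=V_1\times\dots\times V_t$. Let $H\subseteq V$ consist of the tuples $(s_1,\dots,s_t)$ such that some finite global run ends with exactly $t$ live threads, whose local runs have the skeletons $s_1,\dots,s_t$.

The set $H$ is downward closed in $V$. Indeed, a smaller tuple of $V$ expands to smaller local runs with the same sources and targets. These keep all spawns by (∗∗), so Lemma 2 gives a global run with the same threads.

By Lemma 1, $V\setminus H$ is the upward closure in $V$ of a finite set. Hence $H$ is a finite union of products $\prod_i(V_i\cap E_i)$ with each $E_i$ regular.

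The stack left by a local run is determined by the unmatched calls of any of its skeletons. The stacks left by the paths of $V_i\cap E_i$ form a regular set. They are the stacks reachable, in final states, by a pushdown system that executes letters of $\Sigma$ while running a finite automaton for $R_r\cap E_i$.

By Lemma 4(1), every reachable configuration comes from a tuple in one of the sets $H$. So the reachable set is recognizable, and it is an invariant.

*No return ladders.* We argue about the futures of the threads instead of their pasts. Let $\mathcal C$ be the set of configurations whose token sets are pairwise disjoint and whose threads are each reached by some local run. This set is recognizable, is closed under steps, and contains the starting configuration.

Now let $V_i$ be the set of valid paths over $\Sigma$ from $p_i$ to $p_i'$ that have rank $r$ and no unmatched call. For $s\in V_i$, let $\pi(s)$ be the word popped by its unmatched returns. Let $H\subseteq\prod_iV_i$ consist of the tuples $(s_1,\dots,s_t)$ with the following property: some sequence of steps leads from $\{(p_i,\pi(s_i))\}_{i\le t}$ to a target, and in it the path of the $i$-th thread has a prefix with skeleton $s_i$.

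The expansion of any $s_i'\preceq s_i$ in $V_i$ leads from $(p_i,\pi(s_i'))$ to $(p_i',\varepsilon)$. So $H$ is downward closed, again by (∗∗) and Lemma 2. As before, it is a finite union of products $\prod_i(V_i\cap E_i)$. Each set $\pi(V_i\cap E_i)$ is regular, by backward pushdown reachability. Therefore the set $Z$ of all configurations
$$\{(p_i,\pi(s_i)\,\omega_i)\}_{i\le t}\qquad\text{with }(s_1,\dots,s_t)\in H\text{ and }\omega_i\in\Gamma^*$$
is recognizable. Every configuration of $Z$ can reach a target.

Conversely, suppose that a configuration of $\mathcal C$ reaches a target. The paths followed by its threads are factors of local runs. In each of them, take the prefix that ends with the last unmatched return, or the empty prefix if there is none. This prefix has no unmatched call, so by Lemma 4(2) it has a skeleton $s_i$ of rank $r$. The thread never touches its stack below $\pi(s_i)$. Hence the configuration lies in $Z$.

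So $\mathcal C\setminus Z$ is exactly the set of configurations of $\mathcal C$ that cannot reach a target. It is a recognizable invariant. ∎

**Theorem 2.** *If $\mathcal D$ has at most one obstruction, reachability is decidable for L-DPNs that obey $\mathcal D$.*

*Proof.* Suppose first that $\mathcal D$ has no ladders. By Corollary 1 and (∗∗), a target is reachable in $\mathcal M$ if and only if one is reachable in $\mathcal M_B$. The latter has finitely many reachable configurations.

Otherwise Lemma 7 applies. We enumerate finite global runs and recognizable sets in parallel, until we find a run to a target or an invariant. ∎

### 4.2 Single-indexed LTL

Call a global run *accepting* if every thread created in it applies accepting rules infinitely often. Corollary 1 removes the stacks. It remains to schedule possibly infinitely many finite-state threads, whose chains may be arbitrarily long.

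**Lemma 8.** *It is decidable whether a stackless L-DPN, with arbitrary lock usage, has an accepting run.*

*Proof.* Let $\mathcal G_t$ be the finite graph whose vertices are the $t$-tuples of states with pairwise disjoint lock sets. An edge applies a rule to one component. Spawned threads are not added to the tuple.

A *certificate* consists of a number $t\le|\mathbb L|$, a nonempty strongly connected subgraph $E$ of $\mathcal G_t$, and a set $Q$ of states with empty lock sets, subject to three conditions. For $t=0$, the graph $E$ is a single vertex.

1. Each component applies an accepting rule on some edge of $E$. The edges of $E$ spawn only states of $Q$.
2. For each $q\in Q$, there is a finite walk $W_q$ in $\mathcal G_{t+1}$ whose first $t$ components follow a walk in $E$. Its last component goes from $q$ to a state of $Q$, applies an accepting rule, and spawns only states of $Q$.
3. Some reachable configuration consists of a vertex of $E$ and any number of threads with states in $Q$.

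There are finitely many candidates, and conditions 1 and 2 concern finite graphs. For condition 3, use the Petri net with a place for each state and a place for each lock, marked when the lock is free. Add transitions that remove threads in states of $Q$. Condition 3 is then a finite disjunction of Petri net reachability questions. It remains to show that a certificate exists if and only if an accepting run does.

Given a certificate, reach a configuration as in condition 3 and put the additional threads in a queue. Then repeat the following round forever.

- If the queue is nonempty, remove its first thread, say in state $q$. Move the $t$ distinguished threads within $E$ to the start of $W_q$, execute $W_q$, and put the thread at the back of the queue.
- Let the distinguished threads traverse all edges of $E$.

New threads join the queue. Waiting threads hold no locks, so every round is executable. Every thread applies accepting rules infinitely often.

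Conversely, take an accepting run. Call a thread *permanent* if its lock set is nonempty at all times from some moment on. There are $t\le|\mathbb L|$ permanent threads. Choose a moment $\mu$ at which all of them exist and after which their tuple uses only edges that it uses infinitely often. These edges form $E$. Let $Q$ be the set of states with empty lock set that non-permanent threads occupy at or after $\mu$.

Threads created after $\mu$ are not permanent, so condition 1 holds. For condition 2, take a non-permanent thread that is in state $q$ at or after $\mu$. Follow it until it has applied an accepting rule and again holds no lock. Project this part of the run onto the permanent threads and this thread.

For condition 3, suspend each non-permanent thread at the first moment, at or after $\mu$, at which it holds no lock. In particular, threads created after $\mu$ never move. The suspensions disable no step of another thread. After finitely many steps, all non-permanent threads are suspended in states of $Q$. ∎

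**Theorem 3.** *If $\mathcal D$ has no ladders of either kind, single-indexed LTL model-checking is decidable for L-DPNs that obey $\mathcal D$.*

*Proof.* Annotate states and stack symbols so that the atomic propositions depend only on the state [6]. Take the product of each $P_i$ with a Büchi automaton for $f_i$ [22], and mark the rules that enter accepting states. Neither construction changes calls, returns or lock operations. So the resulting network $\mathcal M$ obeys $\mathcal D$, and the question is whether it has an accepting run.

Types record the presence of accepting rules. By Corollary 1, $\mathcal M$ therefore has an accepting run if and only if $\mathcal M_B$ has one. Lemma 8 decides this. ∎

## 5 From Counter Machines to L-DPNs

Our networks consist of a stackless *controller* $C$ and storage threads, all of which $C$ creates at the beginning. Each storage thread $X$ uses its own locks, which it shares only with $C$.

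### 5.1 Transfers

A *register* has an owner and one lock for each of its finitely many values. The owner *opens* it by acquiring the lock of value 0. It *writes* a different value by acquiring the new lock and then releasing the old one. It *closes* the register by releasing the current lock. The value of an open register is given by the lock that its owner acquired last.

The other thread *reads* a value $a$ by acquiring the locks of all other values and releasing them in reverse order. We date the read at a moment when it holds all these locks. At that moment the register has value $a$ or is not open.

A *link* between $C$ and $X$ consists of a lock `ses`, registers `ph` $\in\{0,1,2\}$ and `dn` $\in\{0,1\}$ owned by $C$, and a register `up` $\in\{0,1\}$ owned by $X$. Before creating $X$, the controller acquires `ses` and opens its registers.

There are two *transfers*. In both, the loops are nondeterministic, $i$ and $j$ denote their numbers of iterations, and `op` is a fixed push or pop. An iteration is called a *unit*.

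```
down transfer
  C: loop i times { write dn:=1; write dn:=0 }
  X: loop j times { read dn=1; read dn=0; op }

up transfer
  C: write ph:=1; loop i times { read up=1; read up=0 }; write ph:=2
  X: open up; read ph=0;
     loop j times { write up:=1; write up:=0; op };
     read ph=2; close up
```

A *session* performs one transfer of each kind, in an order fixed for the link. The controller releases `ses` to begin a session. To end it, the controller acquires `ses` and then resets `ph` to 0. The thread $X$ acquires `ses` to begin a session and releases it to end one. So every session of $X$ lies within a session of $C$, before the reset.

**Lemma 9.** *If a completed session of $X$ lies within a completed session of $C$, then $j\le i$ in the down transfer and $i\le j$ in the up transfer. Conversely, all numbers that satisfy these inequalities can be realized, however $C$ interleaves the session with its work for other threads.*

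*Proof.* In the down transfer, $X$ sees $j$ distinct periods in which `dn` has value 1. The session of $C$ has only $i$ such periods.

Before the reset, `ph` takes the values 0, 1, 2 once each, in this order. The two reads of `ph` by $X$ therefore ensure that `up` stays open during all the reads by $C$. So $C$ sees $i$ distinct periods with value 1, out of $j$.

For the converse, schedule reads and writes atomically, and let $X$ enter the session right after $C$. In a down transfer, $X$ reads after each of the first $2j$ writes. In an up transfer, $X$ opens `up` and reads `ph=0` just before $C$ writes 1. It writes each value just before $C$ reads it, then makes its remaining writes, and finishes right after $C$ writes 2. Finally, $X$ leaves the session just before $C$. Other threads use other locks and do not interfere. ∎

So far, $X$ may miss a session of $C$. On one link per thread, the *main link*, we prevent this with two more binary registers: `ack`, owned by $X$, and `go`, opened by $C$ before it creates $X$.

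- The thread $X$ begins by opening `ack` and reading `go=0`. It is then *started*.
- The controller writes `go:=1` after creating $X$ and before its first session.
- The thread $X$ flips `ack` just before it ends a main session.
- The controller completes its $n$-th main session by reading the value $n\bmod2$ from `ack`, while it holds `ses`.

In a run in which $X$ is started at some time, `ack` is open before the first session of $C$. Its value changes only in main sessions of $X$. Hence every completed main session of $C$ contains a completed main session of $X$. From now on we consider runs in which all storage threads are started. The specification will enforce this.

### 5.2 Lossy and Gainy Cells

In a main session, the controller *stores* $u$ units through the first transfer and then *fetches* $v$ units through the second. A storage thread with its controller code is a *lossy cell* if the pairs $(u,v)$ of completed main sessions are exactly those with $v\le u$. It is a *gainy cell* if they are exactly those with $v\ge u$.

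In all the cells below, $X$ pushes a marker $\bot$ right after beginning a main session, and pops it just before flipping `ack`. So it must pop everything that it pushes in the session.

**A lossy cell from return ladders.** Storing is a down transfer that pushes $x$. Fetching is an up transfer that pops $x$. If $h$ symbols $x$ are pushed, Lemma 9 gives $v\le h\le u$.

**A gainy cell from call ladders.** Storing is an up transfer that pushes $x$. Fetching is a down transfer that pops $x$. Now $u\le h\le v$.

In both cases, Lemma 9 realizes all the required pairs.

The next two cells reverse the direction of the error. Each uses an auxiliary cell $Y$ and a second link between $C$ and $X$. The sessions of this link are called *rounds*. For both threads, rounds take place inside main sessions and outside the main transfers. The thread $X$ may miss rounds of $C$. Between its rounds, its stack has the form $x^h\#y^g\bot$. We write $h'$ for the value of $h$ after a round.

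**A gainy cell from return ladders and valleys.** Let $Y$ be the lossy cell above. The thread $X$ first pushes $\#$, so that $g=h=0$. Then both threads perform any number of rounds.

- In a round, $X$ pops $x^h$ in an up transfer, pops $\#$, pushes $y$ and $\#$, and pushes $x^{h'}$ in a down transfer.
- In a round, $C$ runs one complete main session of $Y$. It stores in $Y$ each of the $i$ units of its up transfer. It then fetches $i'$ units from $Y$ while making a down transfer of $i'+1$ units.

A round of $X$ lies within a single round of $C$, so
$$h'\le i'+1\le i+1\le h+1.$$
Each round of $X$ increases $g$ by exactly one. Hence $h\le g$ between rounds.

After the rounds, storing is an up transfer that pops $x^h$. Then $X$ pops $\#$, and fetching is a down transfer that pops $y^g$. Thus $u\le h\le g\le v$. Any pair with $u\le v$ is realized by $u$ rounds without errors.

**A lossy cell from call ladders and valleys.** Let $Y$ be the gainy cell built from call ladders. Storing is a down transfer that pushes $y^g$. Then $X$ pushes $\#$, and fetching is an up transfer that pushes $x^h$. Thus $g\le u$ and $v\le h$. Any number of rounds follow.

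- In a round, $X$ pops $x^h$ in a down transfer, pops $\#$ and $y$, pushes $\#$, and pushes $x^{h'}$ in an up transfer.
- In a round, $C$ runs one complete main session of $Y$. It makes a down transfer of $i+1$ units while storing $i$ units in $Y$. It then fetches $i'$ units from $Y$ while making an up transfer of $i'$ units.

Now $h\le i+1\le i'+1\le h'+1$, and each round of $X$ decreases $g$ by exactly one. Finally $X$ pops $\#$ and $\bot$, which requires $g=h=0$. So $h\le g$ held before the rounds, and $v\le u$. Any such pair is realized by choosing $g=h=v$ and making $v$ rounds without errors.

**Lemma 10.** *The controller and each of the four cells obey every discipline that has the obstructions from which that cell is built.*

*Proof.* Such a discipline has ladders, so it includes $\bullet^*$. This covers all chains of $C$, which has no stack operations. The sections of a storage thread fall into four groups, and sections from different groups are nested or disjoint. So every chain lies within one group.

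1. The sections used for reads are nested or disjoint and contain no stack operation. Their pattern is empty.
2. The sections of one opening of a register `up` form a chain. Its pattern, and those of its subchains, lie in $\{{\downarrow},\bullet\}^*$ if the transfer pops, and in $\{{\uparrow},\bullet\}^*$ if it pushes. Up transfers only pop in the cells built from return ladders, and only push in the others.
3. The section of `ses` for a round forms a chain on its own, with a pattern in ${\downarrow}^*{\uparrow}^*$. Rounds occur only in the cells that use valleys.
4. The sections of `ack` and of the main lock `ses` have all their endpoints at the empty stack. All gaps of their chains are well matched, so their patterns lie in $\bullet^*$. ∎

### 5.3 The Classification

**Theorem 4.** *If $\mathcal D$ has call ladders or return ladders, then for L-DPNs that obey $\mathcal D$, single-indexed LTL model-checking is undecidable and reachability has no primitive recursive algorithm. If $\mathcal D$ has at least two obstructions, reachability is undecidable.*

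*Proof.* The controller keeps the control state of a counter machine. Each counter has two cells, used alternately. Between instructions, one of them is in a session in which the counter value has been stored but not yet fetched. Initially this value is zero.

To simulate an instruction, $C$ treats every counter in turn. It begins a session of the idle cell, moves the units one by one from the active cell to it, and completes the session of the active cell. For the counter named in the instruction, an increment stores one extra unit, a decrement discards one fetched unit, and a zero test fetches no unit.

With lossy cells, the possible sequences of simulated instructions are exactly those of the lossy machine. With gainy cells, they are exactly those of the gainy machine. If $\mathcal D$ has ladders, one of these two networks obeys $\mathcal D$ by Lemma 10. The construction takes at most exponential time, due to the lock sets and other finite data kept in the states.

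The machine reaches a control state if and only if $C$ reaches it between instructions, with all storage threads started. This is a disjunction of at most exponentially many reachability questions.

For recurrence, give $C$ the formula $\mathbf{GF}\,\mathit{acc}$, where $\mathit{acc}$ holds between instructions in the designated control states. Give each storage thread the formula $\mathbf F\,\mathit{started}$. In an infinite simulation every cell is used infinitely often, so all local runs are infinite. Theorem 1 now gives the first statement.

Any two obstructions provide both a lossy and a gainy cell. Use such a pair in place of each cell, storing every unit in both and fetching every unit from both. The completed sessions are then exactly those with $v=u$. So the network simulates an exact counter machine, and reachability is undecidable. ∎

These reductions use only propositions that depend on the control state. Combining Theorems 2, 3 and 4 gives the main result.

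**Theorem 5.** *Let $\mathcal D$ be a lock-chain discipline. For L-DPNs that obey $\mathcal D$, exactly one of the following cases holds.*

1. *$\mathcal D$ has no ladders. Then reachability and single-indexed LTL model-checking are both decidable.*
2. *$\mathcal D$ has ladders of exactly one kind and no valleys. Then reachability is decidable but not primitive recursive, and single-indexed LTL model-checking is undecidable.*
3. *$\mathcal D$ has at least two obstructions. Then both problems are undecidable.*

## 6 Related work

**DPNs and L-DPNs.** DPNs are due to Bouajjani, Müller-Olm and Touili [3]. Lammich, Müller-Olm and Wenner [13] added nested locks and solved reachability with acquisition structures. Song and Touili [21] apply these structures to single-indexed LTL. We do not use their reduction. As stated, it does not check that a guessed release eventually occurs, so it admits two threads that each take the same lock and then loop forever.

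Mascle, Muscholl and Walukiewicz [15] prove EXPTIME-completeness for regular properties of fair runs under nested locking, even with dynamic lock creation. For nested locks, their result is stronger than Theorem 3.

**Locking disciplines.** Kahlon, Ivančić and Gupta [11] showed how overlapping critical sections transmit information, and our registers are a variant of their idea. Kahlon [9,10] introduced lock chains and treated pairwise reachability and fragments of LTL for bounded chains, without thread creation.

Contextual locking [1] showed that unbounded chains can be harmless when they respect procedure boundaries. Lammich, Müller-Olm, Seidl and Wenner [12] extended its reachability theory to DPNs and obtained PSPACE-completeness. Bounding the stack by cutting out calls, as in Section 3.4, follows the idea used there for contextual locking. The decidable disciplines of all these works fall under case 1 of Theorem 5. Restrictions that relate several chains to each other, or that depend on lock names, lie outside our classification.

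**Well-quasi-orders and unreliable machines.** The order $\preceq$ is an analogue, for lock sets ordered by inclusion, of the priority embedding of Haase, Schmitz and Schnoebelen [7]. The basis computation in Lemma 5 follows van Leeuwen [14]. Deciding reachability by enumerating recognizable invariants goes back to work on channel systems by Pachl [19] and by Cécé, Finkel and Purushothaman Iyer [4]. Our lower bounds rest on the results on unreliable counters in [5,17,20].
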